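\documentclass[3p]{elsarticle}

\usepackage{amsthm,amssymb,amsmath,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{Scheduling Packets Whose Values Grow with Their Deadlines:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider online packet scheduling in the bounded-delay model when a packet's value is a non-decreasing function of its deadline. The main theorem of Li (arXiv:1108.0388) states that the memoryless algorithm MG with parameters $\alpha = \beta = \phi^2$ is $\phi$-competitive in this setting, where $\phi = (1 + \sqrt 5)/2$. We show that this statement is false. The ratio of MG in this setting is exactly $2$ with these parameters, and it exceeds $5/3$ with every choice of parameters. The optimal ratio $\phi$ is attained in this setting by the marking algorithm of Bienkowski et al., which uses memory. We give a short new proof of this fact, based on one counting inequality.
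\end{abstract}

\end{frontmatter}


\section{Model Description}

In the \emph{bounded-delay model}~\cite{Hajek01, Kesselman04}, an instance is a finite set of packets. A packet $p$ has a value $v_p > 0$, a release time $r_p$ and a deadline $d_p$, where $1 \le r_p \le d_p$ are integers. It is \emph{pending} in step $t$ if $r_p \le t \le d_p$ and it was not sent before step $t$. An algorithm may send one pending packet per step and gains its value. An online algorithm learns of $p$ in step $r_p$. It is \emph{$c$-competitive} if, on every instance, the best offline gain is at most $c$ times its own. It is \emph{memoryless} if its choice depends on the pending packets alone.

Throughout this paper we work in the \emph{agreeable deadline/value} setting, in which all packets $p$ and $q$ satisfy
\begin{equation}
d_p \le d_q \ \Longrightarrow \ v_p \le v_q.
\label{eq:agree}
\end{equation}
Let $\phi = (1 + \sqrt 5)/2 \approx 1.618$, so that $1 + 1/\phi = \phi$. No deterministic online algorithm has a ratio below $\phi$, even in this setting~\cite{Hajek01, ChinF03}. We use this lower bound only to call the ratio $\phi$ optimal.

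Bienkowski et al.~\cite{Whac08, Bienkowski13} matched the lower bound with an algorithm called MarkAndPick (MP below). They work in the more general model of dynamic queues, and their analysis maintains invariants on dominance relations between sets. Vesel\'y et al.~\cite{Vesely19} later obtained the ratio $\phi$ without assumption~(\ref{eq:agree}), by an intricate potential function argument. Both algorithms use memory. Li~\cite[Theorem~5]{Li11} stated that under~(\ref{eq:agree}) the memoryless algorithm MG, which originates in~\cite{LiSS05}, is $\phi$-competitive when $\alpha = \beta = \phi^2$.

Li's theorem is false as stated, so we cannot offer a simpler proof of it. We prove two replacements. The first keeps the setting and the ratio $\phi$, and changes the algorithm to MP. This result is known, and our contribution is its short proof. The second keeps the setting and the algorithm, and determines the correct ratio, which is $2$. We also show that no other parameters rescue the claim for MG. We do not settle whether some other memoryless algorithm attains $\phi$. Table~\ref{tbl:result} lists the bounds.

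\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|l|}
\hline
algorithms & upper bounds & lower bounds & notes \\ \hline \hline
MP & $\phi$~\cite{Bienkowski13} & $\phi$~\cite{Hajek01, ChinF03} & new proof in Theorem~\ref{thm:mp} \\ \hline
MG, $\alpha < 2$ & - & $(3 + \alpha)/(1 + \alpha) > 5/3$ & Theorem~\ref{thm:small} \\ \hline
MG, $\beta < 2 \le \alpha$ & - & $2$ & Theorem~\ref{thm:large} \\ \hline
MG, $2 \le \beta \le \alpha$ & $2$ & $2$ & Theorems~\ref{thm:large} and~\ref{thm:two} \\ \hline
\end{tabular}
\caption{Competitive ratios in the agreeable deadline/value setting. The last row covers $\alpha = \beta = \phi^2$.}
\label{tbl:result}
\end{table}

Section~\ref{sec:alg} describes the two algorithms and gives a small counterexample. Section~\ref{sec:analysis} contains the proofs.


\section{Algorithms MG and MP}
\label{sec:alg}

An \emph{optimal provisional schedule} in step $t$ is a most valuable set of pending packets that can all be sent in steps $t, t + 1, \ldots$ by their deadlines. MG selects its packet from such a set, as shown in Algorithm~\ref{alg:mg}. Our results on MG hold however it breaks ties.

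\begin{algorithm}[ht]
\caption{\textsc{MG} ($t$, \ $1 \le \beta \le \alpha$), run when some packet is pending}
\begin{algorithmic}[1]
\STATE Compute an optimal provisional schedule $S$ and sort it by non-decreasing deadline. Let $e$ be its first packet and $h$ a packet of highest value in it.
\IF{$v_e \ge v_h / \alpha$}
\STATE send $e$;
\ELSE
\STATE send the first packet $f$ of $S$ with $v_f \ge \max\{v_h / \alpha, \ \beta v_e\}$.
\ENDIF
\end{algorithmic}
\label{alg:mg}
\end{algorithm}

\begin{example}
\label{ex:small}
Let $\alpha = \beta = \phi^2$. We use packets of values $1$, $\alpha$ and $\alpha^2$, with deadlines $9$, $10$ and $11$ respectively. Release
\begin{itemize}
\item five packets of value $1$ in step $1$;
\item one packet of value $\alpha$ in each of the steps $1, \ldots, 5$;
\item one packet of value $\alpha^2$ in each of the steps $6, 7, 8$, and three more in step $9$.
\end{itemize}
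In steps $1, \ldots, 5$, all six pending packets fit in $S$, and MG sends a packet of value $1$. In steps $6$, $7$ and $8$, the set $S$ holds five, three and one packets of value $\alpha$ respectively, and MG sends a packet of value $\alpha$. Three steps remain, so MG gains $5 + 3\alpha + 3\alpha^2 = 14 + 12\phi$. An offline algorithm can send all the packets of values $\alpha$ and $\alpha^2$, and gains $5\alpha + 6\alpha^2 = 17 + 23\phi$. The ratio exceeds $1.622 > \phi$.
\end{example}

The example also locates a gap in~\cite{Li11}. That proof attaches ``open chains'' of steps to packets of $S$, at most one chain per packet, and it moves a chain to another packet upon an eviction. Here steps $1, \ldots, 5$ open five chains and steps $6$ and $7$ close none, but $S$ has only four packets in step $8$.

MP needs no provisional schedule. Write $p \prec q$ if $d_p < d_q$, or if $d_p = d_q$ and $p$ arrives first; simultaneous arrivals are ordered arbitrarily. Algorithm~\ref{alg:mp} is the algorithm of~\cite{Whac08, Bienkowski13}, except that for convenience we let it forget the past whenever it is idle.

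\begin{algorithm}[ht]
\caption{\textsc{MP} ($t$)}
\begin{algorithmic}[1]
\IF{no packet is pending}
\STATE forget all the packets released so far;
\ELSE
\STATE among the released packets that are neither marked nor forgotten, \emph{including sent and expired ones}, mark one of highest value, and call this value $m_t$;
\STATE send the $\prec$-first pending packet of value at least $m_t / \phi$.
\ENDIF
\end{algorithmic}
\label{alg:mp}
\end{algorithm}


\section{Analysis}
\label{sec:analysis}

Fix an optimal offline schedule OPT, and let $\mathcal O$ be its set of packets. For a set $X$ of packets, let $v(X)$ be its total value and let $X_x = \{p \in X : v_p > x\}$. Both of our upper bounds count the packets above a threshold $x$ and then apply
\begin{equation}
v(X) = \int_0^\infty |X_x| \, dx.
\label{eq:layers}
\end{equation}
The three subsections are independent of each other.


\subsection{The upper bound for MP}

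\begin{theorem}
MP is $\phi$-competitive in the agreeable deadline/value setting, and hence optimal among deterministic online algorithms for this setting.
\label{thm:mp}
\end{theorem}

Two ideas below come from Bienkowski et al.~\cite{Whac08}: the marks pay for what OPT sends while MP is busy, and each extra packet of OPT is lighter, by a factor $\phi$, than some packet of MP. Counting above a threshold is another way to express their dominance relation. The simplification is that we do not track which packet pays for which extra packet. We name the set $K$ of all paying packets once, when MP becomes idle.

\begin{proof}
A \emph{phase} is a maximal interval of steps in which MP has a pending packet. Every packet is released in some phase and plays no role for MP in any other. The packets of $\mathcal O$ released in one phase form a feasible set. We may therefore treat the phases separately, and we assume that there is a single one, with steps $1, \ldots, n$. The marking rule gives:
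\begin{equation}
\text{a packet $p$ with $r_p \le s$ and $v_p > m_s$ is marked before step $s$.}
\label{eq:marked}
\end{equation}

We first check, by induction on $t \le n$, that MP can carry out step $t$. It has sent $t - 1$ packets and another is pending, so an unmarked packet exists. Let $s < t$ be the last step with $m_s < m_t$, or $s = 0$ if there is none. The $t - s$ packets marked in steps $s + 1, \ldots, t$ have values at least $m_t$, so by~(\ref{eq:marked}) they were released after step $s$. MP has sent only $t - s - 1$ packets since step $s$, so one of them is unsent. Either it is pending, or it has expired and by~(\ref{eq:agree}) every pending packet is at least as valuable. In both cases a packet of value at least $m_t$ is pending.

Let $K$ be the set of packets with deadlines greater than $n$. MP sends all of $K$, because nothing is pending in step $n + 1$. By~(\ref{eq:agree}), no packet outside $K$ is more valuable than a packet in $K$. Let $M$ be the set of the $n$ marked packets.

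\begin{lemma}
For every $x > 0$, we have $|\mathcal O_x| \le |M_x| + |K_{\phi x}|$.
\label{lem:count}
\end{lemma}

\begin{proof}
Let ADV send, in each step, the $\prec$-first released packet of $\mathcal O_x$ that it has not yet sent, if there is one. This is the earliest-deadline-first rule applied to a feasible set, so ADV sends all of $\mathcal O_x$ on time.

\emph{ADV sends at most $|M_x|$ packets in steps $1, \ldots, n$.} Let $s \le n$ be the last step with $m_s \le x$, or $s = 0$ if there is none. By~(\ref{eq:marked}), the packets that ADV sends up to step $s$ are members of $M_x$ marked before step $s$. Each of the other $n - s$ steps marks a further member of $M_x$.

\emph{ADV sends at most $|K_{\phi x}|$ packets after step $n$.} These packets lie in $K$, so we are done if $K_{\phi x} = K$. Otherwise $K$ has a packet of value at most $\phi x$. Then every packet of value greater than $\phi x$ lies in $K$, and so $M_{\phi x} \subseteq K_{\phi x}$.

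Let $D(t)$ be the set of packets that MP sends by step $t$ and ADV sends after step $t$. Then $D(0)$ is empty, and $D(n)$ is the set we want to bound. At most one packet enters this set in a step. Suppose that its size grows in step $t$. Then MP sends a packet $p$ that ADV sends later, so ADV sends some $q \prec p$ in step $t$. No packet leaves the set in this step, so $q \notin D(t - 1)$, and $q$ is pending for MP. Since MP passes over $q$, we have $m_t / \phi > v_q > x$. Thus step $t$ marks a member of $M_{\phi x}$. It follows that $|D(n)| \le |M_{\phi x}| \le |K_{\phi x}|$.
\end{proof}

Integrating Lemma~\ref{lem:count} by~(\ref{eq:layers}) gives $v(\mathcal O) \le v(M) + v(K)/\phi$. Let $W$ be the gain of MP. The $|K|$ steps that send the packets of $K$ mark $|K|$ distinct packets, whose total value is at most $v(K)$. In every other step, the marked value is at most $\phi$ times the value sent. Hence
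\[
v(\mathcal O) \ \le \ v(K) + \phi \bigl(W - v(K)\bigr) + v(K)/\phi \ = \ \phi W. \qedhere
\]
\end{proof}


\subsection{The lower bounds for MG}

\begin{theorem}
If $\alpha \ge 2$ and $1 \le \beta \le \alpha$, then the competitive ratio of MG in the agreeable deadline/value setting is at least $2$.
\label{thm:large}
\end{theorem}

Our instance has stages whose lengths roughly halve. Such stages also appear in the lower bound for MG on general instances~\cite{LiSS07, Li11}, but that construction violates~(\ref{eq:agree}).

\begin{proof}
Fix $k \ge 1$. For $0 \le i \le k$, let $n_i = 2^{k - i} + 1$, and let an \emph{$i$-packet} have value $2^i$ and deadline $2^k + 1 + i$. Then~(\ref{eq:agree}) holds, and $n_{i - 1} = 2 n_i - 1$. Stages $1, \ldots, k$ follow one another from step $1$, and stage $i$ has $n_i$ steps. Stage $i$ therefore ends with step $2^k - 2^{k - i} + i$, which is $n_i$ steps before the deadline of the $i$-packets. We release $n_0$ $0$-packets in step $1$, one $i$-packet in every step of stage $i$, and two more $k$-packets in the step after stage $k$.

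We show by induction on the steps that MG sends an $(i - 1)$-packet in every step of stage $i$. In the $j$-th step of this stage, MG holds $j$ $i$-packets and $n_{i - 1} - (j - 1) = 2 n_i - j$ $(i - 1)$-packets. Any other pending packet is less valuable. There are $2 n_i - j + 1$ steps from the current one to the latest pending deadline, inclusive. We can fill the last $j$ of them with the $i$-packets, and the first $2 (n_i - j) + 1 \ge 1$ with $(i - 1)$-packets. This fills every available step with the most valuable packets, so every optimal provisional schedule has this composition. Hence $v_e = 2^{i - 1} = v_h / 2 \ge v_h / \alpha$, and MG sends $e$.

During the stages, MG thus gains $G = \sum_{i = 1}^k n_i 2^{i - 1} \ge k \, 2^{k - 1}$. It gains at most $2^{k + 1}$ in the two remaining steps. An offline algorithm can send each $i$-packet of stage $i$ on arrival, and then the last two packets. The ratio is therefore at least
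\[
\frac{2 G + 2^{k + 1}}{G + 2^{k + 1}} \ \ge \ \frac{2 k + 4}{k + 4},
\]
which tends to $2$ as $k$ grows.
\end{proof}

For smaller $\alpha$, we adapt a known four-packet example for the algorithm EDF$_\alpha$; see~\cite[Section~3]{Bohm16}.

\begin{theorem}
If $1 \le \beta \le \alpha < 2$, then the competitive ratio of MG in the agreeable deadline/value setting is at least $(3 + \alpha)/(1 + \alpha) > 5/3$.
\label{thm:small}
\end{theorem}

\begin{proof}
Let $0 < \epsilon < 1/2$. In step $1$, release four packets with deadlines $1, 2, 3, 4$ and values $\epsilon, \ 1 - \epsilon, \ 1, \ \alpha$ respectively. In step $2$, release another packet with deadline $2$ and value $1 - \epsilon$. In both steps, $v_e < v_h / \alpha = 1$. As $\beta \epsilon < 1$, MG sends the packet with deadline $3$ in step $1$. It sends the packet with deadline $4$ in step $2$, and has nothing pending afterwards. It gains $1 + \alpha$. An offline algorithm can send every packet except the one of value $\epsilon$, and gains $3 + \alpha - 2 \epsilon$. Now let $\epsilon$ tend to $0$.
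\end{proof}

Since $5/3 > \phi$, no choice of parameters makes MG $\phi$-competitive in this setting.


\subsection{The upper bound for MG}

The general bound of $2$ in~\cite[Theorem~2]{Li11} requires $\alpha \le 2$, so it does not apply to $\alpha = \phi^2$. The next theorem covers this case.

\begin{theorem}
If $2 \le \beta \le \alpha$, then MG is $2$-competitive in the agreeable deadline/value setting. In particular, its ratio in this setting is exactly $2$ when $\alpha = \beta = \phi^2$.
\label{thm:two}
\end{theorem}

\begin{proof}
For each step $t$ with a pending packet, let $e_t$ be the first packet of $S$. Call the step a \emph{jump} if MG does not send $e_t$. A jump gains at least $2 v_{e_t}$. Let $\mathcal O'$ consist of the packets of $\mathcal O$ that MG does not send in a jump. It suffices to prove $v(\mathcal O') \le 2 \sum_t v_{e_t}$: after we add back the packets sent in jumps, each step accounts for at most twice its gain.

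Fix $x > 0$, and call a packet \emph{heavy} if its value exceeds $x$. Let $E$ be the set of steps $t$ in which $e_t$ is heavy. By~(\ref{eq:layers}), it suffices to prove $|\mathcal O'_x| \le 2 |E|$. Call step $t$ \emph{crowded} if, for some $\tau \ge t$, at least $\tau - t + 1$ heavy packets pending for MG have deadlines at most $\tau$.

\begin{lemma}
If step $t$ is crowded, then $t \in E$ and all the steps $t, \ldots, d_{e_t}$ are crowded.
\label{lem:crowded}
\end{lemma}

\begin{proof}
Take $\tau$ as in the definition, and suppose that $e_t$ is not heavy. By~(\ref{eq:agree}), its deadline is earlier than that of every heavy packet. The set $S$ has at most $\tau - t + 1$ packets with deadlines at most $\tau$, and $e_t$ is one of them. So $S$ omits a pending heavy packet. Putting it in the place of $e_t$ improves $S$, a contradiction. Thus $e_t$ is heavy, and by~(\ref{eq:agree}) so is all of $S$.

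For some $\sigma \ge t$, the set $S$ has exactly $\sigma - t + 1$ packets with deadlines at most $\sigma$. Otherwise $S$ could be sent from step $t + 1$ on, leaving step $t$ free. By optimality it would then contain every pending packet, and step $t$ would not be crowded. These $\sigma - t + 1$ heavy packets have deadlines in $[d_{e_t}, \sigma]$. In any step $s \in [t, d_{e_t}]$, at least $\sigma - s + 1$ of them are still pending, so step $s$ is crowded.
\end{proof}

Assign each packet of $\mathcal O'_x$ to the step in which MG sends it, or to its deadline if MG never sends it. In the first case, the packet is $e_t$ for that step $t$. In the second case, the step is crowded. So an uncrowded step receives at most one packet, and it receives none unless it belongs to $E$.

Now let $[a, b]$ be a maximal interval of crowded steps. By Lemma~\ref{lem:crowded}, it lies in $E$, and all the packets assigned to it have deadlines at most $b$. At most $b - a + 1$ of these packets are released in step $a$ or later, since OPT sends those within $[a, b]$. Any others are pending for MG in step $a - 1$, which is not crowded, so they too number at most $b - a + 1$. Summing over all intervals and uncrowded steps gives $|\mathcal O'_x| \le 2 |E|$.

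The last claim of the theorem now follows from Theorem~\ref{thm:large}, as $\phi^2 > 2$.
\end{proof}


\end{document}
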